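\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,graphicx,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\alph*),itemsep=1pt,topsep=2pt}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\gap}{\mathcal G}
\newcommand{\tgap}{\widetilde{\mathcal G}}
\newcommand{\Err}{\mathcal E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\eps}{\varepsilon}
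\newcommand{\Ot}{\widetilde O}
\newcommand{\Gs}{G_\sigma}
\newcommand{\Ls}{L_\sigma}
\newcommand{\sinf}{\sigma_\infty}
\newcommand{\sbar}{\bar\sigma_\infty}
\newcommand{\Linf}{L_\infty}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\algname}{\textsf{MC-TWCG}}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Parameter-Free Conditional Gradient Methods under Markovian Sampling: Optimal Rates in the Long-Run Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study projection-free nonconvex composite optimization with gradients sampled along one Markov trajectory of mixing time $\tau$. Given bounds on $\tau$, the noise level $\Gs$, and the gradient norm, Z.~Peng (2026) reaches an expected generalized Frank--Wolfe gap $\eps$ with
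$\Ot((\tau^2\Gs+\tau^{5/2}\Gs^2)\eps^{-3}+\tau^5\eps^{-2})$ samples. We propose \algname{} (Markov-Chain Tapered-Window Conditional Gradient), which is given no problem constant and needs
\[
O\big(\sinf\Linf\,\eps^{-3}+\tau\,\eps^{-2}\big)
\]
samples under the same assumptions. Here $\sinf^2$ and $\Linf^2$ are the long-run variances of the gradients and of the normalized gradient differences. The product $\sinf\Linf$ is always $O(\tau\Gs)$, but it can be bounded, or even zero, for arbitrarily slow chains. The bound therefore also improves on the $\tau\eps^{-3}$ rate obtained by thinning the trajectory. The method evaluates logarithmically many gradients per state, and a variant with two evaluations per state loses one logarithmic factor. We prove a lower bound for all randomized first-order algorithms that matches both terms up to an absolute constant, including their dependence on the smoothness, diameter, and initial suboptimality. In particular, the $\tau\eps^{-2}$ term is necessary even when both long-run variances vanish.
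\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\;F(x)\coloneqq f(x)+h(x),\qquad f(x)=\E_{z\sim\pi}[f(x;z)],
\end{equation}
with a compact convex set $\X\subset\R^d$, a convex function $h$, and a smooth function $f$ that need not be convex. The set is accessed through linear minimization. The only source of data is one trajectory of a Markov chain with stationary law $\pi$ and mixing time $\tau$. Cost is the number of chain states consumed, and accuracy is the generalized Frank--Wolfe gap.

Peng \cite{peng} introduced recursive variance reduction to this setting. The main result there, Theorem~5.5, is the sample bound
\begin{equation}\label{eq:peng}
\Ot\big((\tau^2\Gs+\tau^{5/2}\Gs^2)\eps^{-3}+\tau^5\eps^{-2}\big)
\end{equation}
for a method that is given $\tau$, the noise level $\Gs$, and a gradient bound. Without the first two inputs the bound becomes $\Ot(\tau^6\eps^{-3}+\tau^3\eps^{-2})$. Information-theoretic lower bounds are posed there as an open problem.

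When $\tau$ is known, a folklore argument gives a stronger benchmark. States kept at intervals of $\Ot(\tau)$ steps are almost independent, so an independent-sampling method such as \cite{yuan} needs $\Ot(\tau\eps^{-3})$ states. Linear dependence on $\tau$ is also the best known for unconstrained problems \cite{sunwei}. However, $\tau$ describes the slowest function of the chain, which may contribute very little to the gradients. We ask which quantity actually governs the $\eps^{-3}$ term, and whether an algorithm can attain it without being told its value. Table~\ref{tab:rates} places our answer among the existing bounds.

\begin{table}[t]
\centering
\caption{Sample complexities on one Markov trajectory, with smoothness, diameter, and an upper bound on $\Gs$ held fixed. The first row concerns the unconstrained gradient norm under different assumptions. The other rows concern the gap for problem \eqref{eq:problem}. One always has $\sinf\Linf=O(\tau\Gs)$.}
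\label{tab:rates}
\vspace{0.4em}
\resizebox{\linewidth}{!}{%
\begin{tabular}{@{}llll@{}}
\toprule
Method & Uses $\tau$ & Complexity & Reference\\
\midrule
MaC-SPIDER & yes & $O(\tau\pi_{\min}^{-1/2}\eps^{-3})$ & \cite{sunwei}\\
\midrule
MC-ALFCG, tuned & yes & $\Ot((\tau^2\Gs+\tau^{5/2}\Gs^2)\eps^{-3}+\tau^5\eps^{-2})$ & \cite[Thm.~5.5]{peng}\\
MC-ALFCG, oblivious & no & $\Ot(\tau^6\eps^{-3}+\tau^3\eps^{-2})$ & \cite[Thm.~5.8]{peng}\\
Thinning & yes & $\Ot(\tau\Gs\eps^{-3}+\tau\eps^{-2})$ & folklore with \cite{yuan}\\
\algname{} (\textbf{this paper}) & no & $O(\sinf\Linf\eps^{-3}+\tau\eps^{-2})$ & Theorem~\ref{thm:main}\\
Any algorithm (\textbf{this paper}) & allowed & $\Omega(\sinf\Linf\eps^{-3}+\tau\eps^{-2})$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}}
\end{table}

There are two difficulties. First, the long-run variance is a property of long averages of \emph{one} function over \emph{consecutive} states. Thinning destroys the cancellations that make it small, and a momentum recursion changes the averaged function at every step. Second, the best step size depends on unknown constants, and tests of a step size can mislead. Over fewer than $\tau$ steps the chain may look noiseless, and the algorithm does not know when its observations have become reliable.

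For the first difficulty, we write the current gradient as a telescoping sum of differences at all dyadic time scales. Each difference is frozen and averaged over a window of consecutive states, with weights that taper to zero at both ends. The windows of different scales overlap, so they share the same states. For the second, we run trials of doubling length and set each step size from the ratio of an observed decrease to an observed gap. This rule recovers from bad early measurements at a geometric rate, so no confidence radius is needed.

The resulting complexity is $O(\sinf\Linf\eps^{-3}+\tau\eps^{-2})$ (Theorem~\ref{thm:main}). It improves \eqref{eq:peng} for every chain, and it is smaller than the thinning benchmark by a factor of order $\min\{\tau,1/\eps\}$ when $\sinf$, $\Linf$, and $\Gs$ are of order one. Theorem~\ref{thm:lower} shows that neither term can be improved, which also answers the lower-bound question of \cite{peng}. The guarantees are in expectation and for a fixed kernel. Section~\ref{sec:scope} lists the remaining qualifications.

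Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:algorithm} describes the algorithm, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

We group earlier work by the component of our analysis to which it is closest.

\paragraph{First-order methods with Markovian data.}
Without variance reduction, $\Ot(\eps^{-4})$ rates are known for constrained nonconvex problems \cite{alacaoglu}. Multilevel Monte Carlo batching allows adaptation to the mixing time \cite{dorfman} and gives linear dependence on it \cite{beznosikov}. Sun and Wei \cite{sunwei} prove upper and lower bounds of order $\eps^{-3}$ for unconstrained problems, and Peng \cite{peng} treats problem \eqref{eq:problem}. In these bounds a worst-case time scale of the chain multiplies the leading term. Leading terms expressed through long-run variances are known for linear stochastic approximation \cite{mou} and linear regression \cite{ziemann}. We are not aware of such a result for nonconvex variance reduction.

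\paragraph{Variance reduction and conditional gradients.}
SPIDER \cite{fang} and STORM \cite{storm} attain $\eps^{-3}$ rates with independent samples, and \cite{yurtsever,yuan} give projection-free counterparts. Nested reference points were used by Zhou, Xu, and Gu \cite{snvrg}. Binary trees of gradient differences appear in the private Frank--Wolfe method of Asi et al.\ \cite{asi} and in its nonconvex descendant \cite{arora}. Our estimator belongs to this family. We delay the reference points so that all levels can read one stream, and we taper the windows. Tapering is a classical device in spectral estimation \cite{dahlhaus}.

\paragraph{Parameter-free methods.}
Grid search with validation matches tuned SGD up to logarithms under independent sampling \cite{attia,zhao}. Jiang et al.\ \cite{jiang} obtain the variance-reduced exponent without logarithms or known constants, although not with the tuned coefficient. We borrow the idea of validating candidates on later samples. Our step-size ratio is in the spirit of Polyak's rule \cite{polyak}.

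\paragraph{Lower bounds.}
We use the chain method of Carmon et al.\ \cite{carmon}, the smooth localization of noise of Arjevani et al.\ \cite{arjevani}, and the weakly biased sign vectors that Y.~Peng, Tang, and Jia \cite{dense} use for individually smooth finite sums. These constructions are unconstrained. Buzaglo and Kornowski \cite{buzaglo} prove an $\Omega(\eps^{-4})$ bound for the Frank--Wolfe gap, for zero-respecting methods with independent samples that need not be individually smooth. Our bound additionally requires a long chain of hidden directions that fits in a ball of prescribed diameter, and a sampling process that delays progress while having zero long-run variance.

\section{Assumptions and Preliminaries}\label{sec:setup}

\paragraph{Notation.}
Norms are Euclidean, $\rms{Y}\coloneqq(\E\norm Y^2)^{1/2}$, and $\log=\log_2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. All maps and selections are assumed measurable.

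\paragraph{Assumptions.}
We use the assumptions of \cite{peng}, except that we need no known gradient bound and no Lipschitz condition on $h$.

\begin{assumption}[Problem structure]\label{asm:problem}
The set $\X$ is compact and convex with diameter $D>0$. The function $h$ is closed, convex, and finite on $\X$. The initial point $x_0\in\X$ satisfies $F(x_0)-\min_\X F\le\Delta$.
\end{assumption}

\begin{assumption}[Individual smoothness and bounded noise]\label{asm:smooth}
Each $\nabla f(\cdot\,;z)$ is $L$-Lipschitz on $\X$. The noise $\psi_x(z)\coloneqq\nabla f(x;z)-\nabla f(x)$ satisfies $\E_\pi\psi_x=0$ and $\norm{\psi_x(z)}\le\Gs$ for all $x$ and $z$.
\end{assumption}

\begin{assumption}[Markovian oracle]\label{asm:markov}
The states form a Markov chain on $\Z$ with a fixed kernel $P$, stationary law $\pi$, and arbitrary initial state. The mixing time $\tau\coloneqq\min\{k\ge1:\sup_z d_{\rm TV}(P^k(z,\cdot),\pi)\le1/4\}$ is finite.
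\end{assumption}

We use the standard consequence \cite[Section~4.5]{levin}
\begin{equation}\label{eq:mix}
\sup_z d_{\rm TV}(P^k(z,\cdot),\pi)\le\rho(k)\coloneqq2^{-\lfloor k/\tau\rfloor},\qquad k\ge0.
\end{equation}
Let $\Ls\le2L$ be the smallest common Lipschitz constant of the maps $x\mapsto\psi_x(z)$.

\begin{definition}[Long-run constants]\label{def:longrun}
For bounded $\psi:\Z\to\R^d$ with $\E_\pi\psi=0$, let
$V(\psi)\coloneqq\lim_{m\to\infty}m^{-1}\E_\pi\norm{\sum_{k=1}^m\psi(z_k)}^2$, where the chain is stationary. Set
\[
\sinf^2\coloneqq\sup_{x\in\X}V(\psi_x),\qquad
\Linf^2\coloneqq\sup_{x\ne y}\frac{V(\psi_x-\psi_y)}{\norm{x-y}^2},\qquad
\sbar\coloneqq\min\{\sinf,\Linf D\}.
\]
\end{definition}

This definition adds no assumption. By Lemma~\ref{lem:taper}(a), the limit exists and
\begin{equation}\label{eq:worst}
\sinf\le\sqrt{8\tau}\,\Gs,\qquad \Linf\le\sqrt{8\tau}\,\Ls .
\end{equation}
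As a limit of seminorms, $\sqrt V$ is a seminorm. For independent samples, $\sinf^2$ is the gradient variance and $\Linf$ is the mean-square Lipschitz constant of the noise.

\paragraph{Linear minimization oracle and stationarity measure.}
As in \cite{peng}, the algorithm can evaluate $h$ and obtain a point of $\LMO(g)\coloneqq\argmin_{v\in\X}\{\inner gv+h(v)\}$. One call evaluates
\[
\gap(x;g)\coloneqq\max_{v\in\X}\{\inner g{x-v}+h(x)-h(v)\},
\]
which is nonnegative and $D$-Lipschitz in $g$. The generalized Frank--Wolfe gap is $\gap(x)\coloneqq\gap(x;\nabla f(x))$.

\section{The Proposed Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} first estimates the gradient at $x_0$. It then alternates conditional-gradient trials with probes that measure their outcome. Both are built on one gradient tracker. Each call consumes the next unused states of the trajectory, and we number the states from $1$ within each call.

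\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\algname{}: Markov-chain tapered-window conditional gradient}\label{alg:main}
\KwIn{initial point $x_0\in\X$ and sample budget $N\ge18$.}
Set $J=\lfloor\log(N/9)\rfloor$, $n_j=2^j$, $W_0=1$, $M_{-1}=0$, and $\hat x_{-1}=x_0$\;
$\hat g=\sum_{k=1}^{n_J}\omega^{(n_J)}_k\nabla f(x_0;z_k)$\;
\For{$j=0,1,\dots,J$}{
\tcp{S1) trial}
Run $\textsc{Trial}(n_j,W_j)$ to get a candidate $y_j$ and an endpoint $y_j'$\;
\tcp{S2) three probes of length $n_j$}
Probe $y_j$ and $\hat x_{j-1}$. Let $\Gamma_j$ be the smaller measured gap and $\hat x_j$ the point attaining it\;
Probe $y_j'$. Let $M_j$ be the maximum of its measured decrease and $M_{j-1}/4$\;
\tcp{S3) next inverse step size}
Let $W_{j+1}$ be the largest $W\in\{1,2,4,\dots,n_{j+1}\}$ with $8WM_j\le n_j\Gamma_j$, or $1$ if there is none\;
}
\KwOut{$\hat x=\hat x_J$.}
\end{algorithm}

\subsection{Gradient Estimation Mechanism: Delayed Tapered Windows}\label{sec:tracker}

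A window of length $m$ has the triangular weights
\[
\omega^{(m)}_k\coloneqq\frac{\min\{k,m+1-k\}}{\sum_{i=1}^m\min\{i,m+1-i\}},\qquad k=1,\dots,m.
\]
The tracker follows a path $x_0,x_1,\dots,x_n$ in $\X$ that starts at the initial point. The path must be \emph{predictable}: $x_t$ is fixed before $z_t$ is drawn.

For a level $\ell\ge0$ and a positive multiple $a$ of $2^\ell$, let $p_\ell(a)$ be the largest multiple of $2^{\ell+1}$ strictly below $a$. Then $p_\ell(a)\ge0$ and $a-p_\ell(a)\in\{2^\ell,2^{\ell+1}\}$. Define
\begin{equation}\label{eq:window}
d_{\ell,a}\coloneqq\sum_{k=1}^{2^\ell}\omega_k^{(2^\ell)}
\big[\nabla f(x_a;z_{a+k-1})-\nabla f(x_{p_\ell(a)};z_{a+k-1})\big].
\end{equation}
At time $t$, put $a_0=t$ and iterate $a_{\ell+1}=p_\ell(a_\ell)$ until $0$ is reached. The estimate is
\begin{equation}\label{eq:tracker}
g_t\coloneqq\hat g+\sum_{\ell:\,a_\ell>0}d_{\ell,a_\ell}.
\end{equation}
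For example, $t=7$ gives the indices $7,6,4,0$ and the windows $\{7\}$, $\{6,7\}$, and $\{4,\dots,7\}$.

This can be computed in one pass. Both points in \eqref{eq:window} are known when the window opens. Every window in \eqref{eq:tracker} has closed by time $t$, because $a_{\ell+1}+2^{\ell+1}\le a_\ell+2^\ell\le t+1$ by induction. A state lies in at most one window per level, so it is used for at most $2(1+\log n)$ gradient evaluations and is then discarded.

\subsection{Trials and Probes}

The routine $\textsc{Trial}(n,W)$ runs the tracker along the iterates
\[
v_t\in\LMO(g_t),\qquad x_{t+1}=x_t+(v_t-x_t)/W,\qquad t=0,\dots,n-1.
\]
Let $\bar G$ be the average of $\gap(x_t;g_t)$ over $t<n$. The \emph{candidate} is $x_{\hat t}$, where $\hat t$ is uniform on $\{t<n:\gap(x_t;g_t)\le2\bar G\}$. The \emph{endpoint} is $x_n$.

A probe of length $n$ at $y\in\X$ runs the tracker along the segment $x_t=x_0+(t/n)(y-x_0)$. Its \emph{measured gap} and \emph{measured decrease} are
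\[
\gap(y;g_n)\qquad\text{and}\qquad h(x_0)-h(y)-\frac1n\sum_{t=0}^{n-1}\inner{g_t}{y-x_0}.
\]
No value of $f$ is required.

\subsection{The Step-Size Rule and the Sample Count}

A trial with $n$ steps of size $1/W$ and typical gap $\Gamma$ predicts a decrease of about $n\Gamma/W$. Step S3 balances this prediction against a multiple of the decrease that has been observed. The discount in $M_j$ removes the influence of old measurements while limiting how fast the step size can shrink.

Each trial or probe of length $n$ uses at most $n$ states. Algorithm~\ref{alg:main} therefore uses at most $n_J+4\sum_{j\le J}n_j<9n_J\le N$ states on every sample path.

\paragraph{Two-evaluation variant.}
One may instead compute each $d_{\ell,a}$ when it is first needed, on $2^\ell$ new consecutive states. Each state is then evaluated at no more than two points, as in \cite{peng}. A path of length $n$ has at most $n/2^\ell$ windows at level $\ell$, so this variant uses at most $N(1+\log N)$ states. Lemmas~\ref{lem:track} and~\ref{lem:trial} and the bound \eqref{eq:oracle} hold for it with the same proofs.

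\section{Convergence and Sample Complexity}\label{sec:results}

Assumptions~\ref{asm:problem}--\ref{asm:markov} hold throughout. The initial error $\zeta\coloneqq\hat g-\nabla f(x_0)$ is shared by all estimates, so we absorb it into the objective:
\[
\tilde f(x)\coloneqq f(x)+\inner\zeta x,\qquad
\tilde F\coloneqq\tilde f+h,\qquad
\tgap(x)\coloneqq\gap(x;\nabla\tilde f(x)).
\]
The error associated with step size $1/W$ is
\begin{equation}\label{eq:e}
e(W)\coloneqq\sqrt{\frac{\sbar\Linf D^3}{W}}+\frac{(L+\tau\Ls)D^2}{W}.
\end{equation}
We bound in turn the error of one window, of the tracker, and of one trial. We then state the complexity of the whole method and the matching lower bound.

\subsection{Second Moment of a Tapered Window}\label{sec:res-taper}

\begin{lemma}[Tapered averages, proof in Appendix~\ref{app:taper}]\label{lem:taper}
Let $\E_\pi\psi=0$ and $\sup_z\norm{\psi(z)}\le H$.
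\begin{enumerate}
\item $V(\psi)$ exists and is at most $8\tau H^2$.
\item For every initial state $z_0$ and every $m\ge1$,
\[
\E\Big\lVert\sum_{k=1}^m\omega^{(m)}_k\psi(z_k)\Big\rVert^2
\le\frac{4V(\psi)}m+CH^2\min\Big\{1,\frac{\tau^3}{m^3}\Big\}.
\]
\end{enumerate}
\end{lemma}

The cubic remainder is the purpose of the taper. Uniform weights leave a remainder of order $H^2\tau^2/m^2$, which would cost a logarithm when summed over the levels.

\subsection{Accuracy of the Tracker, Trials, and Probes}\label{sec:res-track}

In the next two lemmas, $L^2$ norms are conditional on the history before the call.

\begin{lemma}[Tracking, proof in Appendix~\ref{app:track}]\label{lem:track}
Along any predictable path with steps $\norm{x_{t+1}-x_t}\le r$, every $g_t$ satisfies
\[
\rms{g_t-\nabla\tilde f(x_t)}\le C\big(\sqrt{\sbar\Linf r}+\tau\Ls r\big).
\]
\end{lemma}

The first term comes from windows of length about $\sbar/(\Linf r)$ and the second from windows of length about $\tau$. The errors decay geometrically away from these two lengths, so the algorithm does not have to identify either of them.

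\begin{lemma}[Trials and probes, proof in Appendix~\ref{app:track}]\label{lem:trial}\leavevmode
\begin{enumerate}
\item The candidate $y$ and endpoint $y'$ of $\textsc{Trial}(n,W)$ satisfy
\[
\tgap(y)\le\frac{2W}{n}\big(\tilde F(x_0)-\tilde F(y')\big)+\Err
\]
for a random variable $\Err\ge0$ with $\rms\Err\le Ce(W)$.
\item A probe of length $n$ at $y$ measures $\tgap(y)$ and $\tilde F(x_0)-\tilde F(y)$ with $L^2$ errors at most $Ce(n)$.
\end{enumerate}
\end{lemma}

\subsection{Complexity of the Parameter-Free Method}\label{sec:res-main}

\begin{theorem}[Sample complexity, proof in Appendix~\ref{app:main}]\label{thm:main}
For every $N\ge18$, the output of \algname{} satisfies
\begin{equation}\label{eq:oracle}
\rms{\gap(\hat x)}\le C\Big[\min_{1\le W\le N/18}\Big\{\frac{W\Delta}N+e(W)\Big\}
+\frac{D\sinf}{\sqrt N}+D\Gs\Big(\frac\tau N\Big)^{3/2}\Big].
\end{equation}
Consequently, for $0<\eps\le\Delta$, we have $\E\,\gap(\hat x)\le\eps$ whenever $N\ge C\Nc(\eps)$, where
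\begin{equation}\label{eq:complexity}
\Nc(\eps)\coloneqq\frac{\sbar\Linf\Delta D^3}{\eps^3}
+\frac{\sinf^2D^2}{\eps^2}
+\frac{(L+\tau\Ls)\Delta D^2}{\eps^2}
+\frac\Delta\eps+\tau\Big(\frac{\Gs D}{\eps}\Big)^{2/3}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:oracle} shows that the step-size rule loses only a constant against the bound for the best fixed step. The proof compares $W_j$ with the moving threshold $2^{J-j}W$. A trial that is shorter than this threshold cannot select a step much smaller than its inverse. The measurement errors of the longer trials form a geometric series.

\begin{corollary}[Comparison with \eqref{eq:peng}, proof in Appendix~\ref{app:main}]\label{cor:compare}
As in \cite[Theorem~5.5]{peng}, let $\eps\le1$ and fix $L$, $D$, an upper bound on $\Gs$, and a common bound $G$ on $\norm{\nabla f}$ and the Lipschitz constant of $h$. The sample complexity of \algname{} is
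\[
O\big(\sinf\Linf\eps^{-3}+\tau\eps^{-2}\big),
\]
which for every chain is $O(\tau\Gs\eps^{-3}+\tau\eps^{-2})$. If $\Gs=0$, the same algorithm needs $O(\eps^{-2})$ samples, uniformly in $\tau$. With one more logarithmic factor, these bounds also hold for the number of gradient evaluations and for the two-evaluation variant.
\end{corollary}

\begin{remark}[When the long-run constants are small]\label{rem:example}
Let $z_k=(s_k,\eta_k)$, where $s_k$ is a slowly mixing environment and the $\eta_k$ are i.i.d.\ and independent of it. Put $\psi^{\rm slow}\coloneqq\E[\psi\mid s]$. The autocovariances of $\psi$ and $\psi^{\rm slow}$ agree at every nonzero lag, so
\[
V(\psi)=V(\psi^{\rm slow})+\E_\pi\norm{\psi-\psi^{\rm slow}}^2 .
\]
Suppose that $\psi_x^{\rm slow}$ is bounded and Lipschitz in $x$ with constants $O(\tau^{-1/2})$. Then $\sinf\Linf=O(1)$, and the complexity is $O(\eps^{-3}+\tau\eps^{-2})$. For $\eps\le1/\tau$ this is the independent-sampling rate. If instead the noise cancels over cycles of bounded length, as for Chain~I in Appendix~\ref{app:chains}, then $\sinf=\Linf=0$ and the $\eps^{-3}$ term disappears although $\Gs>0$.
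\end{remark}

\subsection{Optimality among All Algorithms}\label{sec:res-lower}

Fix any finite $q$. We consider randomized algorithms that make at most $q$ adaptive queries $x\in\X$ at each state and observe $f(x;z_t)$ and $\nabla f(x;z_t)$. As usual for stochastic oracles, they do not observe $z_t$ itself. They know $\X$, $h$, the kernel, and all constants. They may project onto $\X$ and may output any point of it.

\begin{theorem}[Lower bound, proof in Appendix~\ref{app:lower}]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\tau\ge36$ be an integer, let $L,D,\Gs,\Delta,\eps>0$ and $\sinf,\Linf\ge0$, and suppose that
\[
\sinf\le\sqrt\tau\,\Gs,\qquad \Linf\le\sqrt\tau\,L,\qquad \Delta\le LD^2,\qquad \eps\le c\min\{\Delta,\Gs D\}.
\]
If an algorithm uses $N$ states and achieves $\E\,\gap(\hat x)\le\eps$ on every instance, in every dimension, whose constants are at most these values, then
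\begin{equation}\label{eq:lower}
N\ge c\Big(\frac{\sbar\Linf\Delta D^3}{\eps^3}+\frac{\sinf^2D^2}{\eps^2}+\frac{\tau L\Delta D^2}{\eps^2}\Big).
\end{equation}
The hard instances have $h=0$, a Euclidean ball as feasible set, and a finite state space.
\end{theorem}

By \eqref{eq:worst}, the first two conditions cover all possible values of $\sinf$ and $\Linf$ up to constants. If also $\Gs\le LD$, the last two terms of \eqref{eq:complexity} are at most $\tau L\Delta D^2/\eps^2$. Since $\Ls\le2L$, the bracket in \eqref{eq:lower} is then the minimax sample complexity up to an absolute constant, and \algname{} attains it without knowing any of the parameters.

\subsection{Scope and Limitations}\label{sec:scope}

The logarithm-free bound counts states and allows $O(\log N)$ evaluations at each. With two evaluations per state, our bounds differ by one logarithm. The lower bound is high-dimensional and assumes that past states cannot be revisited. We do not claim that the last term of \eqref{eq:complexity} is sharp when $\Gs\gg LD$. Finally, the method makes $O(N)$ calls to the LMO and, as written, stores the iterates of the current trial. Neither cost is claimed to be optimal.

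\section{Conclusions}\label{sec:conclusion}

For problem \eqref{eq:problem}, the coefficient of $\eps^{-3}$ is determined by two long-run variances. Given these, the mixing time contributes an additive term of order $\tau\eps^{-2}$. Both terms are necessary, and one projection-free algorithm attains them with no tuning and no clipping.

\paragraph{Limitations.}
We retain the bounded noise, individual smoothness, and fixed kernel of \cite{peng}. The absolute constants have not been optimized, and we report no experiments.

\paragraph{Outlook.}
It remains open whether two evaluations per state suffice for the logarithm-free bound. It would also be useful to keep the same sample complexity while reducing the number of LMO calls to $O(\eps^{-2})$ without knowledge of the parameters.

\appendix

\section{Proof for Section~\ref{sec:res-taper}: The Tapered-Window Lemma}\label{app:taper}

\begin{proof}[Proof of Lemma~\ref{lem:taper}]
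For $l\ge0$ let $\varphi_l(z)\coloneqq\inner{\psi(z)}{P^l\psi(z)}$ and $c_l=c_{-l}\coloneqq\E_\pi\varphi_l$. By \eqref{eq:mix}, $\norm{P^l\psi}\le2H\rho(l)$ pointwise, so $|\varphi_l|\le2H^2\rho(l)$. Applying \eqref{eq:mix} again to $\varphi_l$ gives
\begin{equation}\label{eq:cov}
|c_l|\le2H^2\rho(l),\qquad
\big|\E\inner{\psi(z_k)}{\psi(z_{k+l})}-c_l\big|=|P^k\varphi_l(z_0)-c_l|\le4H^2\rho(k)\rho(l).
\end{equation}

\emph{(a)} Under stationarity, $m^{-1}\E\norm{\sum_{k\le m}\psi(z_k)}^2=\sum_{|l|<m}(1-|l|/m)c_l$. This converges to $V(\psi)=\sum_{l\in\mathbb Z}c_l$. Since $\sum_{l\ge0}\rho(l)=2\tau$, the sum is at most $8\tau H^2$.

\emph{(b)} The left side is at most $H^2$, which settles the case $m\le\tau$. Let $m>\tau$, and extend $\omega_k=\omega_k^{(m)}$ by zero to $k\in\mathbb Z$. The normalizing sum in the weights is at least $m^2/4$. Hence $\omega_k\le4k/m^2$ for $k\ge1$, and
\[
\sum_k\omega_k^2\le\frac4m,\qquad
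\sum_k(\omega_{k+l}-\omega_k)^2\le l^2\sum_k(\omega_{k+1}-\omega_k)^2\le\frac{32l^2}{m^3}.
\]
Note that $\sum_{l\ge0}l^i\rho(l)\le C\tau^{i+1}$ for $i=0,1,2$. For a stationary chain the second moment is therefore
\[
\sum_{l\in\mathbb Z}c_l\sum_k\omega_k\omega_{k+l}
=V(\psi)\sum_k\omega_k^2-\frac12\sum_{l\in\mathbb Z}c_l\sum_k(\omega_{k+l}-\omega_k)^2
\le\frac{4V(\psi)}m+\frac{CH^2\tau^3}{m^3}.
\]
By \eqref{eq:cov}, starting at $z_0$ changes it by at most
\[
2\sum_{k\ge1}\sum_{l\ge0}\frac{16k(k+l)}{m^4}\,4H^2\rho(k)\rho(l)
\le\frac{CH^2\tau^4}{m^4}\le\frac{CH^2\tau^3}{m^3}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:res-track}: Tracking and Descent}\label{app:track}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Since $\nabla\tilde f(x_t)=\hat g+\nabla f(x_t)-\nabla f(x_0)$, telescoping gives
\[
g_t-\nabla\tilde f(x_t)=\sum_{\ell:\,a_\ell>0}\Big(d_{\ell,a_\ell}-\big[\nabla f(x_{a_\ell})-\nabla f(x_{a_{\ell+1}})\big]\Big).
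\]
Summand $\ell$ is a tapered average of $\psi=\psi_{x_{a_\ell}}-\psi_{x_{a_{\ell+1}}}$ over $2^\ell$ consecutive states. The function $\psi$ is determined before the first of these states is drawn. The two points are at distance at most $\min\{D,2^{\ell+1}r\}$, so
\[
\sqrt{V(\psi)}\le2\min\{\sbar,2^\ell\Linf r\},\qquad \sup_z\norm{\psi(z)}\le2^{\ell+1}\Ls r.
\]
Condition on the history before the window and apply Lemma~\ref{lem:taper}(b). Minkowski's inequality, which needs no independence between the windows, then bounds the $L^2$ error by
\[
C\sum_{\ell\ge0}\min\{\sbar2^{-\ell/2},\Linf r2^{\ell/2}\}
+C\Ls r\sum_{\ell\ge0}\min\{2^\ell,\tau^{3/2}2^{-\ell/2}\}.
\]
Each series decays geometrically on both sides of the point where its two arguments are equal. The first is at most $C\sqrt{\sbar\Linf r}$ and the second is at most $C\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
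Write $s_t\coloneqq g_t-\nabla\tilde f(x_t)$.

\emph{(a)} The path is predictable with $r=D/W$, so $D\rms{s_t}\le Ce(W)$. Smoothness of $\tilde f$ and convexity of $h$ give
\[
\tilde F(x_{t+1})\le\tilde F(x_t)-\frac{\gap(x_t;g_t)}W+\frac{D\norm{s_t}}W+\frac{LD^2}{2W^2}.
\]
Summing over $t<n$ yields
\[
\bar G\le\frac Wn\big(\tilde F(x_0)-\tilde F(x_n)\big)+\frac Dn\sum_{t<n}\norm{s_t}+\frac{LD^2}{2W}.
\]
Since $\tgap(x_{\hat t})\le2\bar G+D\norm{s_{\hat t}}$, the stated inequality holds with
\[
\Err\coloneqq\frac{2D}n\sum_{t<n}\norm{s_t}+\frac{LD^2}W+D\norm{s_{\hat t}}.
\]
The estimated gaps are nonnegative, so at least $n/2$ of them are at most $2\bar G$. Thus $\E\norm{s_{\hat t}}^2\le\frac2n\sum_{t<n}\E\norm{s_t}^2$, and $\rms\Err\le Ce(W)$.

\emph{(b)} Now $r=D/n$, so $D\rms{s_t}\le Ce(n)$. The measured gap has error at most $D\norm{s_n}$. The measured decrease uses a Riemann sum for
\[
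\tilde f(y)-\tilde f(x_0)=\int_0^1\inner{\nabla\tilde f(x_0+u(y-x_0))}{y-x_0}\,du,
\]
and its error is at most $LD^2/(2n)+(D/n)\sum_{t<n}\norm{s_t}$.
\end{proof}

\section{Proofs for Section~\ref{sec:res-main}: The Step-Size Rule}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $W\in[1,N/18]$. Then $W\le n_J$ and $J\ge1$. Let $\Err_j$ be the error of trial $j$ in Lemma~\ref{lem:trial}(a). Let $\nu_j$ be the largest absolute error of the three measurements in round $j$, so that $\rms{\nu_j}\le Ce(n_j)$. The definitions of $\Gamma_j$ and $M_j$, together with $W_j\le n_j$, give
\begin{align}
\Gamma_j&\le\tgap(\hat x_{j-1})+\nu_j\le\Gamma_{j-1}+\nu_{j-1}+\nu_j\qquad(j\ge1),\label{eq:mono}\\
\Gamma_j&\le\tgap(y_j)+\nu_j\le2W_jM_j/n_j+\Err_j+3\nu_j.\label{eq:prog}
\end{align}

\emph{Step 1 (the accumulated error).}
Put $w_j\coloneqq2^{J-j}W$ and $I\coloneqq\{0\le j\le J:4n_j\ge w_j\}$. The set $I$ is an interval ending at $J$. Define
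\[
\Xi\coloneqq\sum_{j\in I}\nu_j+\sum_{j\notin I}4^{j-J}\nu_j+\sum_{j=0}^J\Err_j\mathbf 1\{W_j\ge w_j\}.
\]
The function $e$ is nonincreasing. For $s\ge1$ it satisfies $e(sw)\le s^{-1/2}e(w)$ and $e(w/s)\le se(w)$. Consequently,
\[
e(w_j)\le2^{(j-J)/2}e(W),\qquad e(n_j)\le4e(w_j)\ \ (j\in I),\qquad e(n_j)\le2^{J-j}e(W).
\]
Since $W_j$ is fixed before trial $j$, the $j$th term of the last sum has $L^2$ norm at most $Ce(w_j)$. All three sums are thus dominated in $L^2$ by geometric series, and
\begin{equation}\label{eq:Xi}
\rms\Xi\le Ce(W).
\end{equation}
Steps 2--4 are pathwise. In Steps 2 and 3 we assume that $\Gamma_J>8\Xi$. Summing \eqref{eq:mono} then gives $\Gamma_j>6\Xi$ for all $j\in I$.

\emph{Step 2 (one round).}
We claim that if $j\ge1$, $n_j\ge w_j$, and $W_j\le64w_j$, then
\begin{equation}\label{eq:round}
n_j\Gamma_j<256\,w_jM_j.
\end{equation}
Both $j$ and $j-1$ belong to $I$. If $W_j\ge w_j$, then $\Err_j+3\nu_j\le3\Xi<\Gamma_j/2$. Hence \eqref{eq:prog} gives $n_j\Gamma_j<4W_jM_j\le256w_jM_j$, where we used $M_j\ge0$.

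If $W_j<w_j$, then $2W_j\le n_j$, because $W_j$ and $n_j$ are powers of two. The value $2W_j$ was therefore rejected in round $j-1$, which means that $n_{j-1}\Gamma_{j-1}<16W_jM_{j-1}$. By \eqref{eq:mono}, $\Gamma_j\le\Gamma_{j-1}+\Xi\le2\Gamma_{j-1}$. Using $M_{j-1}\le4M_j$, we obtain
\[
n_j\Gamma_j\le4n_{j-1}\Gamma_{j-1}<64W_jM_{j-1}\le256w_jM_j.
\]

\emph{Step 3 (induction).}
We show that $W_j\le64w_j$ for all $j\le J$. This holds for $j=0$. Suppose that it holds for some $j<J$. If $n_j\le w_j$, which includes the case $j=0$, then $W_{j+1}\le2n_j\le4w_{j+1}$. Otherwise \eqref{eq:round} applies. Every value accepted in S3 is then smaller than $32w_j=64w_{j+1}$, and so is the default value $1$. This completes the induction. Applying \eqref{eq:round} at $j=J$ gives $\Gamma_J<256WM_J/n_J$.

\emph{Step 4 (the output).}
We have shown that $\Gamma_J\le\max\{8\Xi,256WM_J/n_J\}$ on every path. For all $y\in\X$ we have $\tilde F(x_0)-\tilde F(y)\le\Delta+D\norm\zeta$. Unrolling the definition of $M_J$ gives
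\[
M_J\le\max_{j\le J}4^{j-J}\big(\Delta+D\norm\zeta+\nu_j\big)\le\Delta+D\norm\zeta+\Xi.
\]
Since $\gap(\hat x_J)\le\Gamma_J+\nu_J+D\norm\zeta$ and $W\le n_J$,
\[
\gap(\hat x_J)\le256\,W\Delta/n_J+257\big(\Xi+D\norm\zeta\big).
\]
Lemma~\ref{lem:taper}(b) and $n_J>N/18$ give $\rms\zeta\le C(\sinf N^{-1/2}+\Gs(\tau/N)^{3/2})$. Together with \eqref{eq:Xi}, this proves \eqref{eq:oracle}.

\emph{Step 5 (complexity).}
Take
\[
W=1+C_1\big(\sbar\Linf D^3\eps^{-2}+(L+\tau\Ls)D^2\eps^{-1}\big),
\]
where the absolute constant $C_1\ge1$ is large enough that $e(W)$ contributes at most $\eps/2$ to \eqref{eq:oracle}. Then $W\le W\Delta/\eps\le C_1\Nc(\eps)$. If $N$ is a sufficiently large multiple of $\Nc(\eps)$, then $W\le N/18$ and the other three terms contribute at most $\eps/2$ in total.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
We may take $\Delta=\max\{1,2GD\}\ge\eps$. Insert $\sbar\le\sinf$, $\Ls\le2L$, and $\sinf^2\le8\tau\Gs^2$ into \eqref{eq:complexity} to get the first bound. By \eqref{eq:worst}, $\sinf\Linf\le16\tau\Gs L$, which gives the second. If $\Gs=0$, then $\sinf=\Linf=\Ls=0$. The last assertion follows from the counts in Section~\ref{sec:algorithm}.
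\end{proof}

\section{Proof for Section~\ref{sec:res-lower}: The Lower Bound}\label{app:lower}

We construct a function with $T$ stages whose gap stays large until the last stage is reached. We then give two Markov chains that make each stage expensive. Auxiliary notation is local to this appendix, and subscripts on $x$ and $y$ index coordinate blocks.

\subsection{The hard function}

Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[4,\infty)$, and $\chi'<0$ on $(1,4)$. Let $T,K,d_0$ be positive integers. Split $\{1,\dots,T\}$ into $m=\lceil T/K\rceil$ groups of at most $K$ consecutive indices.

A point is $X=(x_1,y_1,\dots,x_T,y_T)$, with blocks in $\R^{d_0}$. The hidden \emph{keys} are unit vectors $u_i,v_i\in\{\pm d_0^{-1/2}\}^{d_0}$. Put $\delta=1/(2\sqrt T)$ and $q_0=1$, and for $1\le i\le T$ define
\begin{gather*}
b_i=\inner{v_i}{y_i},\qquad q_i=(b_i-\delta)_+^2,\qquad
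S_i=\sum_{k\ge i}q_k,\qquad Q_i=\sum_{\substack{k\ge i\\ k\text{ in the group of }i}}q_k,\\
\gamma_i=1-\chi(4q_{i-1}),\qquad \phi_i=\chi(\norm{x_i}^2/4),\qquad \mu_i=\chi(16\norm{x_i-u_i}^2),\\
B_i=28-\gamma_i\Big[\phi_i\big(25-\norm{x_i-u_i}^2\big)+\mu_i(1+\tanh b_i)\Big].
\end{gather*}
The bracket lies in $[0,27]$, so $1\le B_i\le28$. For vectors $\xi=(\xi_1,\dots,\xi_T)$, let
\begin{align*}
\Phi(X)&=\sum_{i=1}^T\Big[\chi(Q_i)B_i+(\norm{x_i}-1)_+^2+(-1-b_i)_+^2\Big],\\
\Psi(X;\xi)&=-2\sum_{i=1}^T\gamma_i\,\chi(16S_i)\,\phi_i\,\inner{\xi_i-u_i}{x_i}.
\end{align*}
The function $\Phi$ will be the mean and $\Psi$ the noise. Stage $i$ first attracts $x_i$ to $u_i$ and then increases $b_i$. The factor $\chi(Q_i)$ switches a stage off once it, or a later stage of its group, is complete. For this reason a ball of radius $O(\sqrt m)$ will suffice.

\begin{lemma}\label{lem:hard}
There are absolute constants $C_0\ge1$ and $c_0>0$ such that the following hold.
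\begin{enumerate}
\item $\Phi\ge0$, $\Phi(0)\le28T$, and $\nabla\Phi$ is $C_0K$-Lipschitz. If $\max_i\norm{\xi_i-u_i}\le\Theta$, then $\nabla\Psi$ is bounded by $C_0\Theta$ and is $C_0\Theta$-Lipschitz.
\item If $b_T\le\delta$, then $\norm{\nabla\Phi(X)}\ge c_0$.
\item $-\inner{\nabla\Phi(X)}X\le6\sqrt m\,\norm{\nabla\Phi(X)}$ for every $X$.
\item Call $X$ \emph{$i$-blind} if $\norm{x_i-u_i}>1/2$ and $|b_k|<\delta$ for all $k\ge i$. Near every $i$-blind point, $\Phi+\Psi$ equals a function $\Phi^{(i)}$ that is determined by $(u_k,v_k)_{k<i}$ and $(\xi_k)_{k\le i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(a)} The bounds on the values are immediate. Both functions are $C^1$, and piecewise $C^2$ along lines, so it suffices to bound derivatives along an arbitrary unit direction $w$. Let $Q$ be a sum of some of the $q_k$, and let $w_Q$ be the part of $w$ in the corresponding blocks $y_k$. Then $|Q'|\le2\sqrt Q\norm{w_Q}$ and $|Q''|\le2\norm{w_Q}^2$. The derivatives of $\chi$ vanish outside $(1,4)$. Hence, for $s\in\{1,4,16\}$, the first two derivatives of $\chi(sQ)$ are at most $C\norm{w_Q}$ and $C\norm{w_Q}^2$ in absolute value. The bracket in $B_i$ has bounded first and second derivatives and involves only $x_i$ and $y_i$.

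By the product rule, the second derivative of summand $i$ of $\Phi$ is bounded by $C$ times the squared norm of $w$ in the blocks on which that summand depends. Each block occurs in at most $K+1$ summands, so $|\Phi''|\le CK$.

Summand $i$ of $\Psi$ has first and second derivatives bounded by $C\Theta$, since $\phi_i=0$ for $\norm{x_i}\ge4$. These derivatives vanish unless $q_{i-1}>1/4$ and $S_i<1/4$. At most one index has both properties, because $S_i\ge q_{k-1}$ for $k>i$.

\emph{Two sign properties.}
Every summand of $\Phi$ is nonincreasing in every $b_k$, as are the nonnegative factors $\chi(Q_i)$ and $B_i$. Thus $\nabla_{y_k}\Phi=-t_kv_k$, where $t_k$ is a sum of nonnegative contributions. Next, $\phi_i$ and $\mu_i$ are nonincreasing in the direction $x_i-u_i$. For $\phi_i$ this holds because $\inner{x_i}{x_i-u_i}\ge\norm{x_i}(\norm{x_i}-1)$. It follows that
\begin{equation}\label{eq:sign}
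\inner{\nabla_{x_i}\Phi}{x_i-u_i}\ge2\chi(Q_i)\gamma_i\phi_i\norm{x_i-u_i}^2+2(\norm{x_i}-1)_+^2\ge0.
\end{equation}

\emph{(b)} Since $Q_T=0$, there is a first index $j$ with $Q_j<3$. If $Q_j\ge2$, then $t_k\ge2|\chi'(Q_j)|\sqrt{q_k}$ for each $k$ occurring in $Q_j$. Hence $\norm{\nabla\Phi}\ge2\sqrt2\min_{[2,3]}|\chi'|$.

Suppose that $Q_j<2$. Then $q_{j-1}\ge1$, by convention if $j=1$ and by $3\le Q_{j-1}\le q_{j-1}+Q_j$ otherwise. So $\gamma_j=1$ and $\chi(Q_j)\ge\chi(2)>0$. There are three cases.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item If $\norm{x_j}>2$, then \eqref{eq:sign} gives $\norm{\nabla_{x_j}\Phi}\ge2(\norm{x_j}-1)^2/(\norm{x_j}+1)\ge2/3$.
\item If $\norm{x_j}\le2$ and $\norm{x_j-u_j}>1/4$, then $\phi_j=1$ and \eqref{eq:sign} gives $\norm{\nabla_{x_j}\Phi}\ge\chi(2)/2$.
\item If $\norm{x_j-u_j}\le1/4$, then $\mu_j=1$. Also $b_j<\delta+\sqrt2<2$. For $b_j\ge-2$ we get $t_j\ge\chi(2)/\cosh^2 2$. For $b_j<-2$ the last penalty gives $t_j\ge2$.
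\end{itemize}

\emph{(c)} Let $U=\{i:Q_i<4\}$. It meets each group in a final segment. Thus $U$ is a union of at most $m$ intervals, and $\sum_{k\in U}q_k\le4m$. For $i\notin U$, the product $\chi(Q_i)B_i$ has zero gradient.

Let $Y=\{k:b_k>0,\ t_k>0\}$. An index $k\in Y\setminus U$ can contribute only through $\gamma_{k+1}$, which requires $k+1\in U$ and $q_k<1$. There are at most $m$ such indices. Therefore $\sum_{k\in Y}q_k\le5m$ and
\[
\Big(\sum_{k\in Y}b_k^2\Big)^{1/2}\le\sqrt{5m}+\delta\sqrt T\le3\sqrt m.
\]
Let $A=\{i\in U:\gamma_i\ne0\}$. Each $i\in A$ has $q_{i-1}>1/4$. At most $16m$ of these indices have $i-1\in U$, and at most $m$ have $i-1\notin U$, so $|A|\le17m$. For $i\notin A$, only the radial penalty contributes to $\nabla_{x_i}\Phi$, and $\inner{\nabla_{x_i}\Phi}{x_i}\ge0$. For $i\in A$, \eqref{eq:sign} gives $-\inner{\nabla_{x_i}\Phi}{x_i}\le\norm{\nabla_{x_i}\Phi}$. By the Cauchy--Schwarz inequality,
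\[
-\inner{\nabla\Phi}X\le\sum_{i\in A}\norm{\nabla_{x_i}\Phi}+\sum_{k\in Y}t_kb_k\le\sqrt{17m+9m}\,\norm{\nabla\Phi}.
\]

\emph{(d)} Near an $i$-blind point, $q_k=0$ and $(-1-b_k)_+=0$ for $k\ge i$. Moreover, $\gamma_k=0$ for $k>i$, $\mu_i=0$, and $Q_i=S_i=0$. After these substitutions, the only remaining key with index at least $i$ is $u_i$, and it cancels:
\[
-\gamma_i\phi_i\big(25-\norm{x_i-u_i}^2+2\inner{\xi_i-u_i}{x_i}\big)
=-\gamma_i\phi_i\big(24-\norm{x_i}^2+2\inner{\xi_i}{x_i}\big).
\]
The resulting expression defines $\Phi^{(i)}$ on the whole space.
\end{proof}

\subsection{Scaling}

Suppose that $\xi_i(z)$ has stationary mean $u_i$ and that $\norm{\xi_i(z)-u_i}\le\Theta$, where $\Theta\ge1$. Put $\alpha=16\eps/(c_0D)$, and let $\lambda$ satisfy
\begin{equation}\label{eq:scale}
2C_0\Theta\alpha/L\le\lambda\le D/48.
\end{equation}
Let $\X$ be the ball of radius $D/2$ about the initial point $0$, let $h=0$, and set
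\[
K=\Big\lfloor\frac{L\lambda}{2C_0\alpha}\Big\rfloor\ge1,\qquad
T=\Big\lfloor\frac{\Delta}{5000\,C_0\alpha\lambda}\Big\rfloor,\qquad
f(x;z)=\alpha\lambda\big[\Phi(x/\lambda)+\Psi(x/\lambda;\xi(z))\big].
\]
Assume that $T\ge1$. The mean is $f(x)=\alpha\lambda\Phi(x/\lambda)$. By Lemma~\ref{lem:hard}(a), the noise is bounded by $C_0\Theta\alpha$ and has Lipschitz constant at most $C_0\Theta\alpha/\lambda\le L/2$. The mean is $L/2$-smooth, so each sample function is $L$-smooth. The initial suboptimality is at most $28\alpha\lambda T\le\Delta$.

Since $K\ge L\lambda/(4C_0\alpha)$ and $\Delta\le LD^2$,
\[
m\lambda^2\le\lambda^2+\frac{\Delta}{1250L}\le\frac{D^2}{576}.
\]
Thus $R\coloneqq D/(2\lambda)\ge12\sqrt m$. At a point $X=x/\lambda$ with $b_T\le\delta$, Lemma~\ref{lem:hard}(b,c) gives
\begin{equation}\label{eq:biggap}
\gap(x)=\alpha\lambda\big[\inner{\nabla\Phi(X)}X+R\norm{\nabla\Phi(X)}\big]\ge\alpha\lambda Rc_0/2=4\eps.
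\end{equation}

\subsection{Two sampling chains}\label{app:chains}

Both chains are independent of the keys. We divide each trajectory into consecutive \emph{phases} $1,2,\dots$.

\paragraph{Chain I (alternating halves).}
Let $b=\lfloor\tau/18\rfloor\ge2$. The states are the pairs $(l,k)$ with $2\le l\le b+1$ and $0\le k<l$. The chain runs through a cycle $(l,0),\dots,(l,l-1)$ and then starts a new cycle with an independent uniform length. Let $z_1$ start a cycle. The kernel is doubly stochastic, so $\pi$ is uniform and $\pi(l,k)\le2/b^2$.

To bound the mixing time, let $r(t)$ be the probability that a cycle starts at time $t$, given that a cycle of uniform length starts at time $0$. Then $r(t)\ge1/b$ for $2\le t\le b+1$, and $r(t)=b^{-1}\sum_{l=2}^{b+1}r(t-l)$ for larger $t$. It follows that $r(b+2)\ge(b-1)/b^2$ and, by induction, that $r(t)\ge1/(2b)$ for all $t\ge2$. From any state $z$, the next cycle starts after a fixed number $t_0\le b+1$ of steps. Hence
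\[
P^{2b+3}\big(z,(l,k)\big)=\frac{r(2b+3-k-t_0)}b\ge\frac1{2b^2}\ge\frac{\pi(l,k)}4.
\]
Since $(3/4)^5<1/4$, the mixing time is at most $5(2b+3)\le\tau$.

Set $\xi_i=\beta_i(z)u_i$. In the first half of a cycle, $k<\lfloor l/2\rfloor$, let $\beta_i=0$ for odd $i$ and $\beta_i=l/\lfloor l/2\rfloor$ for even $i$. In the second half, let $\beta_i=l/\lceil l/2\rceil$ for odd $i$ and $\beta_i=0$ for even $i$. We may take $\Theta=2$. Each $\beta_i-1$ sums to zero over every cycle. So $\E_\pi\xi_i=u_i$, the partial sums of the noise are bounded, and both long-run constants are zero. Phase $i$ is the $i$th half-cycle. Note that $\xi_i=0$ throughout phase $i$.

\paragraph{Chain II (lazy refresh).}
Let $0<\theta\le1/2$. The state is $z=(z^1,\dots,z^T)\in\{\pm1\}^{Td_0}$, and under $\pi$ its coordinates are independent with mean $\theta$. The chain starts from $\pi$. At each step it is redrawn from $\pi$ with probability $1-4^{-1/\tau}\le2/\tau$, and otherwise it stays put. Its mixing time is at most $\tau$.

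Let $\xi_i$ be the coordinatewise product of $z^i/\theta$ and $u_i$. Then $\E_\pi\xi_i=u_i$, and we may take $\Theta=2/\theta$. The redraws cut $z_1,z_2,\dots$ into \emph{runs}. Each phase consists of $k_0=\lfloor1/(4\theta^2)\rfloor\ge1/(8\theta^2)$ consecutive runs.

\begin{lemma}\label{lem:hide}
Use either chain, and assume \eqref{eq:scale} and $T\ge1$. Suppose that, with probability at least $1/2$, the first $N$ states lie in phases $1,\dots,T$. Then for every algorithm and all sufficiently large $d_0$, there are keys for which $\E\,\gap(\hat x)>\eps$.
\end{lemma}

\begin{proof}
Draw the keys independently and uniformly. Regard the output as one more query at the last state, and rescale all queries by $1/\lambda$, so that $\norm X\le R$. Consider a simulated run in which queries of phase $i\le T$ are answered using $\Phi^{(i)}$. Condition on the algorithm's random seed and on the cycle lengths or redraw times.

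A simulated query in phase $i$ is a function of the keys and the values of $\xi_k$ with $k<i$, and of the values taken by $\xi_i$ during phase $i$. It is independent of $v_i,\dots,v_T$. By Hoeffding's inequality, for each $k\ge i$,
\[
\Prob(|b_k|\ge\delta)\le2\exp\big(-d_0\delta^2/(2R^2)\big).
\]

Now condition also on all data with index below $i$, which are independent of $u_i$ and of the values of $\xi_i$. For Chain~I the query is then fixed. For Chain~II it depends only on $k_0$ draws of $\xi_i$. Let $\Prob_0$ be the law under which the signs of these draws are uniform and independent of $u_i$. The event $\norm{x_i-u_i}\le1/2$ implies $\inner{x_i/\norm{x_i}}{u_i}\ge\sqrt3/2$. By Hoeffding's inequality its $\Prob_0$-probability is at most $\exp(-3d_0/8)$. The likelihood ratio of the true law with respect to $\Prob_0$ has second moment $(1+\theta^2)^{k_0d_0}\le\exp(d_0/4)$ for Chain~II, and it equals $1$ for Chain~I. The Cauchy--Schwarz inequality gives
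\[
\Prob\big(\norm{x_i-u_i}\le1/2\big)\le\exp(d_0/8-3d_0/16)=\exp(-d_0/16).
\]

There are at most $qN+1$ queries, and $T,\delta,R$ do not depend on $d_0$. For large $d_0$, a union bound shows that with probability at least $7/8$ every simulated query of every phase $i\le T$ is $i$-blind. On this event, Lemma~\ref{lem:hard}(d) and induction over the queries show that the real and simulated runs agree through phase $T$. With probability at least $3/8$, the real output therefore has $b_T<\delta$. By \eqref{eq:biggap}, the expected gap averaged over the keys is at least $3\eps/2$. Some choice of keys attains this average.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Denote the three terms in \eqref{eq:lower} by $N_1,N_2,N_3$. It suffices to prove $N\ge cN_i$ for each nonzero term.

\emph{The mixing term.}
Use Chain~I with $\lambda=4C_0\alpha/L$. The hypothesis on $\eps$ gives $\eps\le cLD^2$, $\eps^2\le c^2L\Delta D^2$, and $\eps\le c\Gs D$. For small $c$ these imply, respectively, \eqref{eq:scale}, $T\ge2$, and the noise bound $2C_0\alpha\le\Gs$. The long-run constants are zero, so the instance is admissible.

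The total length of the first $\lfloor T/2\rfloor$ cycles is symmetric about its mean, which is at least $\lfloor T/2\rfloor b/2$. Lemma~\ref{lem:hide} therefore forces
\[
N>\lfloor T/2\rfloor b/2\ge c\tau L\Delta/\alpha^2\ge cN_3.
\]

\emph{The estimation term.}
Let $s=\sinf/(6\sqrt\tau)$ and $\theta=8\eps/(sD)$. If $\theta>1/10$, then $N_2\le C\tau\le CN_3$, and we are done. Otherwise, use the lazy-refresh chain on a single sign $z$ with mean $\theta$, and take
\[
f(x;z)=\tfrac L2x^2+s\,u\,z\,x,\qquad x\in[-D/2,D/2],\qquad x_0=0,
\]
with an unknown $u\in\{\pm1\}$. The noise does not depend on $x$ and is at most $2s\le\Gs$. Its long-run variance is at most $32\tau s^2\le\sinf^2$. The initial suboptimality is at most $32\eps^2/(LD^2)\le\Delta$. If $ux\ge0$, then $\gap(x)\ge s\theta D/2=4\eps$.

Reveal the redraw times and the value of $uz$ on each run, which determine all oracle answers. The expected number of runs is at most $1+2N/\tau$. Each run contributes $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$ to the relative entropy between the two cases. If $N\le\tau/(100\theta^2)$, the total is at most $0.09$, and Pinsker's inequality bounds the total variation distance by $1/4$. For one of the two signs we then have $\Prob(u\hat x\ge0)\ge3/8$, so $\E\,\gap(\hat x)>\eps$. Hence $N>\tau/(100\theta^2)\ge cN_2$.

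\emph{The leading term.}
Set
\[
\lambda=\frac{\sbar}{48\Linf},\qquad \theta=\frac{96\sqrt{8\tau}\,C_0\alpha}{\sbar}.
\]
If $\theta>1/2$, then $\sbar\le C\sqrt\tau\,\alpha$, and $\Linf\le\sqrt\tau L$ gives $N_1\le CN_3$. If $T=0$, then $\Linf\Delta\le C\alpha\sbar$, which gives $N_1\le CN_2$. In both cases we are done.

Otherwise use Chain~II. With $\Theta=2/\theta$, the bound on the noise and its Lipschitz constant are
\[
C_0\Theta\alpha=\frac{\sbar}{48\sqrt{8\tau}}\le\Gs,\qquad
\frac{C_0\Theta\alpha}{\lambda}=\frac{\Linf}{\sqrt{8\tau}}\le\frac L2.
\]
The second relation and $\sbar\le\Linf D$ give \eqref{eq:scale}. By Lemma~\ref{lem:taper}(a), the long-run constants of the instance are at most $\sinf$ and $\Linf$, so it is admissible.

The first $N$ states extend beyond phase $T$ only if there are at least $k_0T$ redraws. By Markov's inequality this has probability at most $2N/(\tau k_0T)$. Lemma~\ref{lem:hide} therefore forces
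\[
N>\frac{\tau k_0T}{4}\ge\frac{\tau T}{32\theta^2}
\ge c\,\frac{\Delta\Linf}{\alpha\sbar}\cdot\frac{\sbar^2}{\alpha^2}\ge cN_1.\qedhere
\]
\end{proof}

\end{document}
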